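# The eye of the beholder or the hand of the mapmaker: How many copunctal points can one observer have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dichromat's confusion lines meet in one point, however colors are plotted. Chen, Xu, Wang and Pananjady (2024) assign such a copunctal point to every observer, as the common point of the major axes of the observer's discrimination ellipses. Major axes, however, depend on the chromaticity diagram. We ask how many copunctal points one observer can have when all diagrams are allowed. For a trichromat, the possible numbers are exactly 0, 1, 2, 3, 4, 6 and infinity. Six occurs only for ellipses shaped by Poisson photon noise. Three points, each at a finite position in its own diagram, occur only for ellipses shaped by constant Gaussian noise. With $n\ge3$ receptor types, a finite number of copunctal points is at most $n(n+1)/2$, with equality exactly for Poisson noise. No regularity beyond continuity is assumed.

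## 1. Introduction

A person who lacks one cone type cannot see changes along one direction of the space of lights. In a chromaticity diagram this direction appears as the copunctal point, whose location identifies the missing cone. The CIE 1931 $xy$, CIE 1976 $u'v'$ and MacLeod–Boynton diagrams are different projective charts of such a space. Projective maps preserve lines, so the choice of chart does not affect the diagnosis.

Chen et al. (2024) extend the idea to people with all three cone types. They posit that the major axes of a person's discrimination ellipses are concurrent in the $xy$ diagram, and they estimate the common point from perceptual adjustment queries (PAQs). The ellipses belong to the person. Their axes also depend on the right angles of the diagram, which are a convention. Section 5.1 constructs an observer who satisfies the model exactly in both CIE diagrams, with a protan copunctal point in one and a deutan point in the other.

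An observer therefore has a *set* of copunctal points, and this set is independent of all conventions. It turns out to be rigid. Its two extreme forms single out the two standard models of receptor noise, although its definition involves no probability.

### 1.1. Our contributions and organization

We define the copunctal set in Section 2. In Section 3 we bound its size sharply for any number of receptor types and identify the extremal observers. Section 4 lists all possibilities for trichromats, and Section 5 realizes each of them. The remaining proofs are in the appendices. Our results concern exact concurrency, and we analyze no human data.

### 1.2. Related work

The closest work is Chen et al. (2024), which builds on the PAQs of Xu et al. (2023) and uses one fixed diagram. Regan et al. (1994) measured the ellipses of normal and color-deficient observers. Color metrics of Poisson form go back to Schrödinger (1920). Da Fonseca and Samengo (2016) and Menke (2026) derive ellipses from noise models, whereas we recover the noise model from a property of the axes.

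The Poisson metric below is the multinomial Fisher metric. Chentsov (1982) characterized it by invariance. The multinomial family also appears in the classification of diagonal exponential families by Bar-Lev et al. (1994). We assume neither invariance nor an exponential family.

Several ingredients are classical. Cartographers have studied the axes of small ellipses under a change of map since Tissot, and the radial axes of our Gaussian observer are those of the gnomonic projection. The six-point configuration is that of the dual of Desargues' involution theorem. Identity (5) is the cycle condition familiar from Kolmogorov's reversibility criterion. Our extremal configuration also appears in Heller's (1957) bound for unimodular systems, which we do not use. We know of no earlier work that counts copunctal points or proves the converses given here.

### 1.3. Notation and Definition

Let $V=\mathbb R^n$ with $n\ge3$. We use the same letter for a nonzero vector and its point in projective space. For polynomials, $f\propto g$ means equality up to a nonzero constant. A statement holds for *generic* $x$ if it holds off the zero set of a nonzero polynomial.

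## 2. Forward model and copunctal point counting problem formulation

### 2.1. Color theory and chromaticity diagrams

A light is a vector $x\in V$. The *gamut* $K$ consists of the positive multiples of a compact convex body in an affine hyperplane that misses the origin. In particular, $K$ has interior points.

A *diagram* is a map
$$z(x)=Ax/\ell(x)\in\mathbb R^{n-1},$$
where $(\ell,A):V\to\mathbb R\times\mathbb R^{n-1}$ is a linear isomorphism and $\ell$ has no zero on $K$. Two diagrams are *similar* if they differ by a Euclidean similarity.

### 2.2. A mathematical model for an observer

An *observer* is a continuous Riemannian metric on the chromaticities of $K$. We write it as a family of positive semidefinite forms $\Sigma_x$ on $V$ with kernel $\mathbb Rx$. Its unit balls, drawn in a diagram, are the discrimination ellipsoids.

**Definition 2.1.** A projective point $w$ outside the gamut is a *copunctal point* if, in some diagram, every ellipsoid has a unique major axis and this axis passes through $w$. The point is *proper* if $\ell(w)\ne0$. It is *ideal* if $\ell(w)=0$, so that the axes are parallel. The set of copunctal points is denoted $W$.

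No point is both proper and ideal (Lemma A.1). The model of Chen et al. asks for a proper point in the $xy$ diagram. Uniqueness of the major axis is the eigenvalue gap on which their guarantees rely.

The sizes of the ellipsoids play no role, so we define three kinds of observer up to a positive factor depending on $x$.

- An observer is **Gaussian** if, for a constant $C\succ0$ and $G=C^{-1}$,
$$\Sigma_x(v,v)=G(x,x)G(v,v)-G(x,v)^2.\tag{1}$$
- An observer is **Poisson** if, in some linear coordinates that are positive on $K$,
$$\Sigma_x(v,v)=\sum_{i=1}^n\frac{v_i^2}{x_i}-\frac{(v_1+\dots+v_n)^2}{x_1+\dots+x_n}.\tag{2}$$
- An observer is **flat** if all its ellipsoids are balls in some diagram.

Up to such a factor, (1) is the Fisher information for chromaticity in a sample from $N(x,C)$, with intensity unknown. Likewise, (2) is the information in independent counts with laws $\mathrm{Poisson}(x_i)$.

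### 2.3. Problem statement

How large can $W$ be, and which observers make it large?

## 3. Counting copunctal points and guarantees

### 3.1. A polynomial description

Fix one diagram for each copunctal point. We reduce the problem to factoring polynomials in three steps.

**Step 1: Computing the normals.** The differential of a diagram is $dz(v)=(Av-\ell(v)z)/\ell(x)$. For a proper point, translate and normalize so that $Aw=0$ and $\ell(w)=1$, and put $B=A^\top A$. For an ideal point, put $m=\langle Aw,A\,\cdot\rangle$, so that $m(w)\ne0$. Up to a power of $\ell(x)$, the covector $\langle dz(w),dz(\cdot)\rangle$ equals
$$\alpha_x=\begin{cases}B(x,x)\,\ell-\ell(x)\,B(x,\cdot)&\text{(proper)},\\ \ell(x)\,m-m(x)\,\ell&\text{(ideal)}.\end{cases}\tag{3}$$
We call $\alpha$ the *normal*. The lines through $w$ are principal axes exactly when $\Sigma_x(w,\cdot)=\lambda(x)\alpha_x$ for a nowhere vanishing function $\lambda$ on $K$.

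**Step 2: Comparing two points.** For distinct copunctal points $w_i,w_j$, let $T_{ij}(x)=\alpha_{i,x}(w_j)$. Then $T_{ij}(w_j)=0$, and
$$\lambda_iT_{ij}=\Sigma_x(w_i,w_j)=\lambda_jT_{ji}.\tag{4}$$
Call the points *adjacent* if $T_{ij}\not\equiv0$. By (4), this relation is symmetric. Formula (3) gives three cases.

- **(T1)** If $w_i$ is proper and $\ell_i(w_j)\ne0$, then $T_{ij}$ is an irreducible quadratic. Its real zero set is the sphere with diameter $w_iw_j$ in diagram $i$. For fixed $i$, this sphere determines $w_j$.
- **(T2)** If $w_i$ is proper and $\ell_i(w_j)=0$, then $T_{ij}=-\ell_ib_{ij}$ with $b_{ij}=B_i(w_j,\cdot)$. Here $b_{ij}(w_i)=0\ne b_{ij}(w_j)$. Different $j$ give nonproportional $b_{ij}$, because $B_i$ is definite on $\ker\ell_i$.
- **(T3)** If $w_i$ is ideal, then $T_{ij}$ lies in the plane of linear forms $P_i=\operatorname{span}(\ell_i,m_i)$. It is zero exactly when all of $P_i$ vanishes at $w_j$.

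In particular, a proper point $w_i$ is adjacent to every other point and satisfies $T_{ij}(w_i)=0$.

**Step 3: Closing a triangle.** Multiplying (4) around three points cancels the unknown functions $\lambda$:
$$T_{ij}T_{jk}T_{ki}=T_{ji}T_{kj}T_{ik}.\tag{5}$$
Since $K$ has interior, this is an identity of polynomials, and unique factorization applies.

**Definition 3.1.** Two adjacent points form a *sliding pair* if $T_{ij}\propto T_{ji}$ and either both are ideal, or both are proper and $T_{ij}$ is irreducible.

A sliding pair produces a continuum of copunctal points (Appendix B). Without one, (5) limits their number (Appendices C and D).

### 3.2. Sharp bounds and extremal observers

**Theorem 3.2.** *Every observer with $n\ge3$ receptor types has the following properties.*

*(a) Either $W$ contains a line segment or $|W|\le n(n+1)/2$.*

*(b) $|W|=n(n+1)/2$ if and only if the observer is Poisson. The points are then $e_i$ and $e_i-e_j$, and all are ideal.*

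*(c) $W$ lies in no algebraic hypersurface if and only if it is nonempty and the observer is Gaussian. A Gaussian observer's copunctal points are the points $C\ell$ outside the gamut, where $\ell$ ranges over linear forms with no zero on $K$. All are proper.*

**Theorem 3.3.** *A proper copunctal point determines its diagram up to similarity. An observer with finitely many proper points has at most $n$ of them. This bound is attained for every $n\ge4$.*

Thus a proper point never survives a change of diagram that is not a similarity. For a Gaussian observer, the point $C\ell$ is the covariance between the receptor signals and the normalizer $\ell$ chosen by the experimenter.

These effects fade as the observer approaches dichromacy. Suppose the shape matrix $S=\Sigma^{-1}$ has top eigenvalue $1$ and all others at most $\rho^2$ in one diagram. Let a second diagram have Euclidean metric $E$, scaled to have spectrum in $[1,\kappa]$. The new major axis is a unit vector $v$ with $SEv=\mu v$ and $\mu\ge1$. Its component perpendicular to the old major axis is therefore at most $\kappa\rho^2$.

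## 4. Copunctal points of trichromats

For human vision we can list every possibility.

**Theorem 4.1.** *Let $n=3$. If $W$ is infinite, the observer is Gaussian or flat. If $W$ consists of $p$ proper and $q$ ideal points, then*
$$(p,q)\in\{(0,0),(1,0),(2,0),(0,2),(1,2),(0,4),(0,6)\}.$$
*Each pair occurs on a suitable gamut. In particular, no trichromat has exactly five copunctal points.*

**Corollary 4.2.** *A trichromat who has a proper copunctal point in each of three pairwise dissimilar diagrams is Gaussian. The copunctal points then fill a nonempty open set.*

Section 5.1 shows that two diagrams are not enough.

The six Poisson points have a familiar meaning when the coordinates are the photon catches $L,M,S$. Three are the classical protan, deutan and tritan points. The other three exchange catches between two cone types. The axes become parallel in the diagram $(L/(L+M),\,S/(L+M))$, which is of MacLeod–Boynton type, and in its two cyclic permutations.

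## 5. Examples

These examples establish the existence claim of Theorem 4.1. They use the rest of that theorem, which is proved in Appendix F.

### 5.1. A protan in one diagram and a deutan in another

In $xy$ coordinates, let $w_1=(3/4,1/4)$ and $w_2=(7/5,-2/5)$. These are rounded versions of the protan and deutan points of Smith and Pokorny (1975). Let $E(z)$ be the pullback of the Euclidean metric under
$$(u',v')=(4x,9y)/(-2x+12y+3).$$
Put $a=12(w_1-z)$ and $d=15(w_2-z)$, and define
$$\Sigma^{-1}=S=I+\tau aa^\top,\qquad \tau=-\frac{\det(d,Ed)}{\det(d,a)\;a^\top Ed}.$$
The choice of $\tau$ makes $d$ an eigenvector of $SE$, and hence a principal direction in $u'v'$.

At the white point $(1/3,1/3)$ we have $a=(5,-1)$, $d=(16,-11)$ and, up to scale,
$$E=\begin{pmatrix}820&-322\\-322&697\end{pmatrix},\qquad\text{so}\qquad \tau=\frac{21822}{39\cdot96129}>0.$$
Thus $a$ is the major direction in $xy$. The eigenvalue of $SE$ at $d$ is about $1216$ and the other is about $443$, so $d$ is the major direction in $u'v'$. Both conclusions persist on a small gamut around white, which gives two proper points.

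For a Gaussian observer, (1) and (3) give $T_{12}\propto T_{21}$. The tangents to this conic at $w_1$ and $w_2$ would then meet at infinity in both diagrams. In $xy$ they have direction $(1,1)$, which is not at infinity in $u'v'$ because $-2+12\ne0$. So the observer is not Gaussian. Flat observers have no proper points, so $(p,q)=(2,0)$.

### 5.2. The remaining counts

Take a small disc in the quadrant $z_1,z_2>0$.

**(0,0).** Use $e^{z_1}dz_1^2+2\,dz_1dz_2+e^{z_2}dz_2^2$. By (3), a copunctal point would make two nonzero polynomial vector fields orthogonal. This is impossible, since $1,e^{z_1},e^{z_2}$ are linearly independent over the rational functions.

**(1,0) and (0,2).** Use $|dz|^2+e^{z_1}(z_1dz_2-z_2dz_1)^2$ and $dz_1^2+e^{z_1}dz_2^2$. The first has the origin as a proper point. The second has both coordinate directions as ideal points. A further point would create an adjacent pair. By (4), the metric would then be rational up to a scalar function, which is false in both cases.

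**(1,2).** Use
$$\Big(2+\frac{z_2}{z_1}\Big)dz_1^2+\Big(2+\frac{z_1}{z_2}\Big)dz_2^2=2(dz_1^2+dz_1dz_2+dz_2^2)+\frac{(z_1dz_2-z_2dz_1)^2}{z_1z_2}.$$
The left side shows two ideal points. The right side shows that the origin is proper, in the diagram whose Euclidean metric is the first summand. Having points of both types, the observer is neither Gaussian nor flat.

**(0,4).** Use $dz_1^2/z_1+dz_2^2/z_2$. By Lemma A.2, the origin and the directions $(1,0)$, $(0,1)$, $(1,-1)$ are ideal points. They are not collinear, so the observer is neither Gaussian nor flat. The line through the nonadjacent directions $(1,0)$ and $(0,1)$ contains a third copunctal point, which never happens in the Poisson configuration.

**(0,6).** Use (2).

## A. The geometry of a single point

**Lemma A.1.** *Suppose two expressions of the form (3), for the same $w$, are parallel on an open set. Then they have the same type. If they are proper, then $\ell=\ell'$ and $B\propto B'$, so the diagrams are similar.*

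*Proof.* The rational covector field $\alpha_x/\alpha_x(w)$ is the same for both. In the ideal case its reduced denominator is linear. In the proper case the field is $\ell-\ell(x)B(x,\cdot)/B(x,x)$. Since $B$ is semidefinite of rank at least two, it is irreducible over $\mathbb R$ and is the reduced denominator. So the types agree, and in the proper case we may take $B=B'$. Then $\delta=\ell-\ell'$ satisfies $\delta(v)B(x,x)=\delta(x)B(x,v)$, and irreducibility forces $\delta=0$. ∎

**Lemma A.2.** *Suppose $\Sigma_x(w,\cdot)$ is parallel to $\ell(x)m-m(x)\ell$ on $K$, where $\ell(w)=0\ne m(w)$ and $\ell$ has no zero on $K$. Then $w$ is an ideal copunctal point.*

*Proof.* Extend $\ell$ to a basis $\ell,f_1,\dots,f_{n-2}$ of the forms vanishing at $w$. Take $A=(sm,f_1,\dots,f_{n-2})$. The first coordinate direction points to $w$ and is an eigenvector of the metric. Its eigenvalue scales as $s^{-2}$, while the others are fixed. By compactness, it is the unique major direction for large $s$. ∎

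For a proper point, let $Q$ be the covariance matrix on $V$ that equals $\operatorname{diag}(0,I)$ in the coordinates $(\ell,A)$. Define the *pencil* $L=\operatorname{span}(Q,ww^\top)$. Conversely, any $Q\succeq0$ of rank $n-1$ and any $w$ outside its range determine such coordinates, up to an orthogonal change of $A$.

For a symmetric matrix $C$, let $C_x$ be its pushforward to $V/\mathbb Rx$. The formula for $dz$ shows that, in the diagram,
$$(Q+tww^\top)_x=\ell(x)^{-2}(I+tzz^\top).\tag{6}$$
For $C\succ0$, the form (1) is a positive multiple of $C_x^{-1}$.

**Lemma A.3.** *Suppose the pencils of proper points $w_1,\dots,w_k$, with $k\ge2$, share a nonzero matrix $C$. Then for generic $x\in K$, the operator $C_x\Sigma_x$ is invertible and is scalar on the image of $\operatorname{span}(w_1,\dots,w_k)$. If that span has dimension at least $n-1$, the observer is Gaussian.*

*Proof.* The rank-one elements of $L_i$ are the multiples of $w_iw_i^\top$, so $C$ does not have rank one. Hence $C$ is a nonzero multiple of $Q_i+t_iw_iw_i^\top$ for each $i$. By (6), $C_x$ is generically invertible and each $w_i$ is an eigenvector of $C_x\Sigma_x$. This operator is self-adjoint for $\Sigma_x$, and the $w_i$ are pairwise adjacent. Their eigenvalues therefore agree.

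If the span has dimension at least $n-1$, it maps onto $V/\mathbb Rx$ for generic $x$. In diagram 1, $\Sigma_x^{-1}$ is then a multiple of $I+t_1zz^\top$. The multiple is positive because the latter matrix has $1$ as an eigenvalue. Since $z$ is the unique major direction, $t_1>0$. Thus $Q_1+t_1w_1w_1^\top\succ0$, and continuity extends (1) to all of $K$. ∎

## B. The geometry of sliding pairs

**Lemma B.1.** *If $w_1,w_2$ form a sliding pair, their line contains a segment of copunctal points of the same type. In the ideal case, $\ell_1(w_2)=0$. In the proper case, $L_1\cap L_2\ne0$. When $n=3$, the observer is flat in the first case and Gaussian in the second.*

*Proof.* **Ideal case.** Since $T_{12}\propto T_{21}$, the form $T_{12}$ vanishes at $w_1$. By (3), $\ell_1(w_2)=0$ and $T_{12}\propto\ell_1$. Likewise $T_{21}\propto\ell_2$, so we may take $\ell_1=\ell_2=\ell$.

By (4), $\lambda_2/\lambda_1$ is constant. Every nonzero $w\in\operatorname{span}(w_1,w_2)$ therefore satisfies
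$$\Sigma_x(w,\cdot)=\lambda_1(x)\big(\ell(x)m_w-m_w(x)\ell\big),$$
with $m_w$ linear in $w$. Since $\Sigma_x(w,w)>0$, we have $m_w(w)\ne0$, and Lemma A.2 applies. If $n=3$, this span is $\ker\ell$, on which the metric is constant up to scale. So the observer is flat.

**Proper case.** The quadratic $T=T_{12}$ is Lorentzian, and $w_1,w_2$ are distinct null points. Choose coordinates $(x_1,x_2,y)$ with $w_1=e_1$, $w_2=e_2$ and $T\propto|y|^2-x_1x_2$.

The tangent hyperplanes at $w_1$ and $w_2$ are $x_2=0$ and $x_1=0$. By (T1) they are parallel in both diagrams. Hence $\ell_1=x_1+ax_2$ and $\ell_2=x_2+bx_1$ for some $a,b$.

By (3), $B_i$ is proportional to $T$ on $\ker\ell_i$, and its kernel is $\mathbb Rw_i$. After rescaling the diagrams, $B_1=ax_2^2+|y|^2$ and $B_2=bx_1^2+|y|^2$, with $a,b>0$. Therefore
$$Q_1=\begin{pmatrix}a&-1\\-1&1/a\end{pmatrix}\oplus I,\qquad Q_2=\begin{pmatrix}1/b&-1\\-1&b\end{pmatrix}\oplus I,$$
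and both pencils contain
$$C=\begin{pmatrix}1/b&-1\\-1&1/a\end{pmatrix}\oplus I.$$
If $n=3$, the observer is Gaussian by Lemma A.3.

Now let $w$ lie on the line, near $w_1$. Set
$$t(w)=\frac{\det C}{w^\top\operatorname{adj}(C)\,w},\qquad Q_w=C-t(w)ww^\top.$$
The denominator equals $1/a$ at $w_1$. The matrix $Q_w$ is singular, is continuous in $w$, and equals $Q_1$ at $w_1$. So it is semidefinite of rank $n-1$ and defines a diagram centered at $w$, close to diagram 1.

By Lemma A.3 and (6), the radial direction in this diagram is an eigenvector of the metric for generic $x$, and hence for all $x\in K$. At $w=w_1$ its eigenvalue is the smallest, with a uniform gap by compactness. This persists for $w$ near $w_1$. ∎

## C. Counting in the presence of a proper point

**Lemma C.1.** *If three proper points contain no sliding pair, then $\ell_i(w_j)=0$ for all $i\ne j$. Consequently, a set of proper points without a sliding pair has at most $n$ elements.*

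*Proof.* Suppose $T_{12}$ is irreducible. By (5) it is proportional to $T_{21}$, $T_{13}$ or $T_{32}$. The hypothesis excludes the first, and (T1) excludes the second. Hence $T_{12}(w_3)=0$.

In diagram 1, the point $w_3$ thus lies on the sphere with diameter $w_1w_2$. It is finite there, and strictly closer to $w_1$ than $w_2$ is. So $T_{13}$ is irreducible, and the same argument with 2 and 3 exchanged gives the opposite inequality. This contradiction proves the first claim.

For three or more points we obtain $\ell_i(w_j)=\delta_{ij}$, so the points are linearly independent. ∎

**Lemma C.2.** *If $W$ has a proper point and no sliding pair, it has at most $n-1$ ideal points.*

*Proof.* Let $w_0$ be proper, and suppose $w_j,w_k$ are adjacent ideal points. In the identity $T_{0j}T_{jk}T_{k0}=T_{j0}T_{kj}T_{0k}$, only $T_{0j}$ and $T_{0k}$ are quadratic. If either were irreducible they would be proportional, contrary to (T1). So (T2) applies, and
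$$b_{0j}T_{jk}T_{k0}=T_{j0}T_{kj}b_{0k}.$$
The form $b_{0j}$ is not proportional to $b_{0k}$. Nor is it proportional to $T_{kj}$, which vanishes at $w_j$. Thus $b_{0j}\propto T_{j0}$, and similarly $b_{0k}\propto T_{k0}$. Cancelling leaves $T_{jk}\propto T_{kj}$, a sliding pair.

The ideal points are therefore pairwise orthogonal in $V/\mathbb Rx$, which has dimension $n-1$. ∎

## D. Counting ideal points

**Proposition D.1.** *Let $X$ be a set of ideal points without a sliding pair, spanning a subspace of dimension $r$. Then $|X|\le r(r+1)/2$. If $|X|=n(n+1)/2$, the observer is Poisson.*

*Proof.* It suffices to treat finite $X$. Distinct points have distinct planes $P_i$, since otherwise $w_i,w_j,x$ would be linearly dependent for every $x\in K$.

**Step 1: Two kinds of triangle.** Let $i,j,k$ be pairwise adjacent. The linear factors in (5) must be matched without pairing any $T_{ab}$ with $T_{ba}$. There are two ways:

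- (A) $T_{ij}\propto T_{ik}$, $\ T_{jk}\propto T_{ji}$, $\ T_{ki}\propto T_{kj}$.
- (B) $T_{ij}\propto T_{kj}$, $\ T_{jk}\propto T_{ik}$, $\ T_{ki}\propto T_{ji}$.

In case (B), put $y_j=T_{ij}$, $y_k=T_{jk}$ and $y_i=T_{ki}$. These are pairwise nonproportional, as no pair slides. So the triangle has type (A) exactly when $T_{ij}\propto T_{ik}$.

In case (B) we also have $P_i=\operatorname{span}(y_j,y_k)$, and cyclically. By (4), the ratios $\lambda_i/y_i$, $\lambda_j/y_j$, $\lambda_k/y_k$ agree up to constants. So, for a function $\nu$ and nonzero constants $c_i,c_j,c_k$,
$$\Sigma_x(c_iw_i,\cdot)=\nu(x)\,y_i(x)\big(y_j(x)y_k-y_k(x)y_j\big),$$
and cyclically. The three right sides sum to zero. Hence $c_iw_i+c_jw_j+c_kw_k$ lies in $\mathbb Rx$ for generic $x$, and so it vanishes. *A triangle of type (B) is collinear.*

Fix $i$, and divide its neighbors into *classes*, placing $j$ and $k$ together when $T_{ij}\propto T_{ik}$.

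**Step 2: A class together with $i$ is linearly independent.** Let $J$ be a class with $i$ added. For $j\in J\setminus\{i\}$ put $t_j=T_{ji}$, and let $t_i$ be one of the proportional forms $T_{ij}$.

For distinct $j,k\in J$, either the two are nonadjacent or $T_{jk}\propto t_j$, by definition or by (A). In both cases $t_j(w_k)=0$. By (4), each $\lambda_jt_j$ is a constant multiple of $\mu=\lambda_it_i$. So there are forms $g_j$ with $P_j=\operatorname{span}(t_j,g_j)$ such that, for generic $x$,
$$\Sigma_x(w_j,\cdot)=\mu(x)\Big(g_j-\frac{g_j(x)}{t_j(x)}\,t_j\Big),\qquad j\in J.\tag{7}$$

Suppose $\sum_{j\in R}c_jw_j=0$, where $R\subseteq J$ is nonempty and all $c_j\ne0$. Applying $t_j$ gives $t_j(w_j)=0$. Hence $t_j(w_k)=0$ for all $j,k\in R$.

Insert the relation into (7), cancel $\mu$, and differentiate in $x$ along $w_k$ for some $k\in R$. This yields
$$\sum_{j\in R}c_j\,g_j(w_k)\,\frac{t_j}{t_j(x)}=0.$$
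The pole along $t_k=0$ must cancel, so $\sum_{j\in R:\,t_j\propto t_k}c_jg_j(w_k)=0$. An index $j\ne k$ in this sum is not adjacent to $k$, since otherwise the pair would slide. For such $j$, (T3) gives $g_j(w_k)=0$. It follows that $g_k(w_k)=0$. But then all of $P_k$ vanishes at $w_k$, contradicting $m_k(w_k)\ne0$.

Each class therefore has at most $r-1$ members.

**Step 3: Either there are at most two classes, or $i$ has at most $\min(r,n-1)$ neighbors.** Suppose neighbors $j,k$ in different classes are adjacent. The triangle has type (B), so $P_k=\operatorname{span}(T_{ji},T_{ij})$. Thus $k$ is the only point in another class that is adjacent to $j$. The same holds with $j$ and $k$ exchanged.

Since $w_i\in\operatorname{span}(w_j,w_k)$, every further neighbor of $i$ is adjacent to $j$ or to $k$. It must then lie in one of their two classes.

If no such pair exists, the classes are mutually orthogonal. By Step 2, each is independent and spans a proper subspace. Choose $x\in K$ outside these subspaces. All neighbors of $i$ are then jointly independent in $V/\mathbb Rx$, which gives the second alternative.

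**Step 4: Induction on $r$.** The bound is clear for $r\le1$. Let $r\ge2$ and $U=\operatorname{span}X$. By (T3), the points other than $i$ that are not adjacent to $i$ lie in the subspace of $U$ where $P_i$ vanishes.

If $\ell_i$ vanishes on $U$, that subspace has dimension $r-1$. Every nonzero $T_{ij}$ is then proportional to $\ell_i$, so there is at most one class. Hence
$$|X|\le1+(r-1)+\tfrac12r(r-1)=\tfrac12r(r+1).$$
Otherwise the subspace has dimension $r-2$. Steps 2 and 3 bound the number of neighbors by $2(r-1)$, so
$$|X|\le1+2(r-1)+\tfrac12(r-1)(r-2)=\tfrac12r(r+1).$$

**Step 5: Equality.** Let $|X|=n(n+1)/2$. Then $r=n$, the second case of Step 4 applies, and $i$ has $2(n-1)$ neighbors. They form two classes $D,D'$, each of size $n-1$.

By Step 2, $J=D\cup\{i\}$ is a basis of $V$. In its coordinates, $t_j\propto x_j$. Let $h=T_{ik}$ for some $k\in D'$.

The class $D'$ spans $V/\mathbb Rx$ for generic $x$, so each $j\in D$ is adjacent to a member of $D'$. By (B), $P_j=\operatorname{span}(t_j,h)$, and this also holds for $j=i$. We may therefore take $g_j=c_jh$ in (7), with $c_j\ne0$.

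Symmetry of $\Sigma_x$ gives $c_jh(w_k)=c_kh(w_j)$. So $h(w_j)/c_j$ is a constant, which is nonzero since $h\ne0$. Rescale the basis so that $h=x_1+\dots+x_n$. The $c_j$ are then equal. With $x_0=-h$, equation (7) says that $\Sigma_x$ is generically a multiple of
$$\Pi_x=\sum_{a=0}^n\frac{dx_a^2}{x_a},\qquad x_0+\dots+x_n=0.\tag{8}$$

It remains to locate the gamut. Suppose $Z=\{a:x_a=0\}$ is nonempty for some $x\in K$. For generic $y\in K$, the form $\varepsilon\Pi_{x+\varepsilon y}$ tends to $\sum_{a\in Z}dx_a^2/y_a$ as $\varepsilon\downarrow0$. By continuity, $\Sigma_x$ is a multiple of this limit. If $|Z|=1$, the limit has the wrong rank. If $|Z|\ge2$, it varies with $y$ even up to scale. Both are impossible.

So each $x_a$ has constant sign on $K$. Two positive and two negative coordinates would make $\Pi_x$ indefinite. Exactly one coordinate therefore differs in sign from the rest. Relabel it as $x_0$ and, if necessary, negate all coordinates. Then (8) becomes (2). ∎

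## E. Proofs of Theorems 3.2 and 3.3

**Theorem 3.2(a).** A sliding pair gives a segment by Lemma B.1. Suppose there is none. If $W$ has a proper point, Lemmas C.1 and C.2 give $|W|\le2n-1<n(n+1)/2$. Otherwise Proposition D.1 applies.

**Theorem 3.2(b).** The same argument shows that equality forces a Poisson observer.

Conversely, write a Poisson observer as in (8), regarding $V$ as a hyperplane in $\mathbb R^{n+1}$. For $w=e_a-e_b$, Lemma A.2 applies with $\ell=x_a+x_b$ and $m=x_a$. This gives $n(n+1)/2$ ideal points.

Now let $w$ be any copunctal point, with coordinates $w^0,\dots,w^n$. At least two of them are nonzero. Its normal is parallel to $\sum_a w^a\,dx_a/x_a$. Clearing denominators shows that, whenever $w^a\ne0$, the covector $\alpha_x$ is a multiple of $dx_a$ on the hyperplane $x_a=0$.

If $w$ were proper, one of these hyperplanes would be an affine hyperplane of its diagram, perpendicular to the radial vector at each of its points. That is impossible. So $w$ is ideal, and its plane $P$ contains $x_a$ whenever $w^a\ne0$. Any three of the $x_a$ are linearly independent, so $w$ has exactly two nonzero coordinates.

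**Theorem 3.2(c).** For a Gaussian observer, normalize $G(w,w)=1$ and put $\ell=Gw$ and $B=G-\ell\ell^\top$. With the scaling (1), $\Sigma_x(w,\cdot)$ is exactly the proper normal (3). By Lemma A.1, $w$ can be copunctal only in a diagram with these data, which requires $\ell$ to have no zero on $K$. In that diagram $C=Q+ww^\top$, so (6) makes the radial direction the major axis. This proves the description of $W$, which is an open set.

Conversely, suppose $W$ lies in no hypersurface. Choose $w_1,w_2,\dots\in W$ so that each point avoids three finite families determined by the earlier points:

- the hyperplanes $\ker\ell_i$;
- the zero sets of the nonzero $T_{ij}$;
- the proper subspaces that they span.

By Lemma B.1, no two ideal points of this sequence slide. By Proposition D.1 there are finitely many of them, and we discard them.

For remaining indices $i<j<k$, the quadratic $T_{ij}$ is irreducible and does not vanish at $w_k$. Both $T_{kj}$ and $T_{ik}$ vanish there. So (5) forces $T_{ij}\propto T_{ji}$, and by Lemma B.1 the pencils meet pairwise.

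Distinct projective lines that meet pairwise are concurrent or coplanar. The pencils are not coplanar, because four points with no three collinear have linearly independent matrices $w_iw_i^\top$. So they share a nonzero $C$, and Lemma A.3 finishes the proof. ∎

**Theorem 3.3.** The first claim is Lemma A.1. The second follows from Lemmas B.1 and C.1.

For sharpness, let $K$ lie in the open positive orthant and take, up to scale,
$$\Sigma_x=\sum_{i<j}a_{ij}(x_i\,dx_j-x_j\,dx_i)^2,\qquad a_{ij}=a_{ji}>0.$$
Consider the diagram $z_j=\sqrt{a_{ij}}\,x_j/x_i$ for $j\ne i$. There the metric is a multiple of $|dz|^2$ plus a semidefinite form whose kernel is the radial line. So each $e_i$ is a proper point. Its pencil is diagonal, with $Q_i=\sum_{k\ne i}e_ke_k^\top/a_{ik}$.

For $n\ge4$, choose the weights so that, for each pair $i\ne j$, the ratio $a_{ik}/a_{jk}$ is not constant in $k\notin\{i,j\}$. Then $L_i\cap L_j=0$.

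For any proper point $w$, the covector $\Sigma_x(w,\cdot)$ is quadratic in $x$. So is its normal, whose components have no common factor. Hence $\lambda$ is constant for every proper point.

A further proper point $w$ would have two nonzero coordinates, say the $i$th and $j$th. By (4) and (T1), it would slide with both $e_i$ and $e_j$. Its pencil would meet both $L_i$ and $L_j$, and so would be diagonal. But $ww^\top$ is not diagonal. ∎

## F. Proofs for trichromats

Let $n=3$.

**Infinite sets.** If $W$ is infinite, Appendices C and D show that it has a sliding pair. By Lemma B.1, the observer is Gaussian or flat.

For a flat observer, take the diagram in which the ellipses are circles. By Lemma A.1, a finite point of this diagram could be copunctal only in a similar diagram, where there are no unique major axes. With Lemma A.2, this shows that $W$ is the line at infinity and that all its points are ideal.

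**Three proper points force a Gaussian observer.** If two of them slide, use Lemma B.1. Otherwise Lemma C.1 lets us take $w_i=e_i$ and $\ell_i=x_i$. Then (5) becomes
$$b_{12}b_{23}b_{31}=b_{21}b_{32}b_{13}.$$
By (T2), $b_{12}$ is proportional to neither $b_{21}$ nor $b_{13}$. Hence $b_{12}\propto b_{32}$, which gives $B_1(e_2,e_3)=0$. So $Q_1$ is diagonal, and by symmetry so is $Q_2$. The pencils $L_1,L_2$ are planes in the three-dimensional space of diagonal matrices, so they intersect. Lemma A.3 now applies.

Together with Lemma A.1 and Theorem 3.2(c), this proves Corollary 4.2. It also gives $p\le2$ when $W$ is finite.

**Ideal points come in pairs.** If the major axes are parallel in a diagram, so are the minor axes. By Lemma A.2, their direction is a second ideal point. Each of the two is the unique point orthogonal to the other for all $x$, so $q$ is even. Theorem 3.2 gives $q\le6$, and Lemma C.2 gives $q\le2$ when $p\ge1$.

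**The pair (2,2) is impossible.** Let $W$ be finite, with $w_1,w_2$ proper and $w_3$ ideal. In (5), the factors $T_{31}$ and $T_{32}$ are linear.

An irreducible $T_{12}$ would be proportional to $T_{21}$ or $T_{13}$, and both are excluded. So $\ell_1(w_2)=0$, and likewise $\ell_2(w_1)=0$.

An irreducible $T_{13}$ would be proportional to $T_{23}$. Its sphere would then contain $w_2$, which is at infinity in diagram 1. So $\ell_1(w_3)=0$, and likewise $\ell_2(w_3)=0$.

Two ideal points would therefore force $\ell_1\propto\ell_2$, contradicting $\ell_1(w_1)\ne0=\ell_2(w_1)$.

Only the seven pairs in Theorem 4.1 remain, and Section 5 realizes each of them. ∎
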